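# A Short Proof of the ODE Limit for Quantized Models Trained with the Straight-Through Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ichikawa, Kashiwamura and Sakata studied linear regression with quantized weights and inputs, trained with the straight-through estimator (STE). Their main theorem states that, under an isotropy assumption, two order parameters stay within $O(d^{-1/2})$ of the solution of an ordinary differential equation (ODE) in dimension $d$. We give a short proof from one martingale estimate, one deterministic stability lemma and a uniform law of large numbers. It needs no central limit theorem, no smoothing of the quantizer and no fourth moments of the iterates. It also gives an error bound that holds without isotropy. A separate argument shows that isotropy can hold only approximately, so this bound is the form of the result that applies to actual training.

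## I. INTRODUCTION

Neural networks become cheaper to store and evaluate when their weights and activations are rounded to a few levels. Rounding has derivative zero almost everywhere, so training usually relies on the STE [2], which ignores the rounding in the backward pass. The resulting updates are discontinuous in the weights and do not follow the gradient of the loss.

Ichikawa, Kashiwamura and Sakata [1] analyzed these updates in a high-dimensional linear model. Their learning curves and fixed points rest on one result, [1, Theorem V.3], which says that the overlap with the teacher and the squared norm of the weights concentrate on a two-dimensional ODE. All our references to [1] are to the arXiv version of October 2025.

Their proof smooths the quantizer, establishes a central limit theorem for four local fields and propagates fourth moments of the weights. It then passes through two auxiliary processes and an Euler estimate. It also invokes a Lipschitz lemma that is not stated in that version. This last point needs an argument, because the vector field can be discontinuous on the boundary of its domain.

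We start from the observation that the drift of the order parameters is the empirical average of one explicit function $f$, and the right-hand side of the ODE is the Gaussian average of the same $f$. The comparison can then be made path by path.

### A. Contribution

- We prove [1, Theorem V.3], including existence and uniqueness of the solution for every initial state. The maximum over time moves inside the expectation, and the fourth-moment assumption on the initial weights is dropped.
- Two exact moment identities replace the central limit theorem. Boundedness of the quantizer replaces the propagation of fourth moments. One stability lemma replaces the auxiliary processes, the Euler estimate and the Lipschitz lemma.
- We bound the distance to the ODE without assuming isotropy. Separately, we show that exact isotropy cannot persist on a time interval. The proof of the main theorem does not use this fact.

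## II. RELATED WORK

### A. STE Dynamics.

Yin et al. [3] gave conditions under which the expected STE update is a descent direction. More recent work treats algorithmic stability [4] and the long-time behavior of rounded networks [5]. The model, the isotropy assumption and the ODE studied here are all due to [1]. We know of no other proof of their theorem.

### B. Learning Dynamics in High Dimensions.

The proof in [1] follows the coupling argument of Wang, Hu and Lu [6]. Those authors also point out that the macroscopic equations come from testing the microscopic equation against quadratic functions, and that they need not close. Our function $f$ expresses this observation at finite $d$.

### C. The Differential Equation Method.

Combining a martingale inequality with Grönwall's lemma goes back to Kurtz [7]; Warnke [8] gives a short account in discrete time. We follow the scheme of Darling and Norris [9, Section 4.1], which already allows a time-integrated error in the drift. These results assume a Lipschitz field. To reach the boundary of our domain, we use the fact that trajectories leave it at positive speed. Such transversality is a classical source of uniqueness for discontinuous ODEs; see Bressan [10]. No theorem of [1]–[10] is used below.

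## III. PROBLEM SETUP

### A. Notation.

We write $\|\cdot\|$ for the Euclidean norm, $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\Theta=\mathbf 1_{[0,\infty)}$. The horizon $T>0$ is fixed, and $t$ ranges over the integers in $[0,dT]$. Positive constants $c,C$ may change from line to line. They may depend on $T$, the model and the constants in Assumption IV.1, but not on $d$.

### B. Data Model.

The teacher $\boldsymbol w^*\in\mathbb R^d$ has i.i.d. coordinates distributed as a random variable $A$, with $\mathbb EA^2=\rho>0$ and $\mathbb EA^4<\infty$. Put $\rho_d=\|\boldsymbol w^*\|^2/d$, so that $\mathbb E|\rho_d-\rho|\le Cd^{-1/2}$. The normalization $\rho_d=\rho$ imposed in [1] is allowed but not needed. The sample at step $t$ is
$$
\boldsymbol x^t\sim\mathcal N(\boldsymbol 0,I_d),\qquad y^t=d^{-1/2}\boldsymbol w^{*\top}\boldsymbol x^t+\xi^t,
$$
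with independent noise $\xi^t\sim\mathcal N(0,\sigma^2)$ and $\sigma\ge0$.

### C. Quantized Linear Predictor.

For a range $\omega>0$ and an integer $L\ge1$, let $\Delta=2\omega/L$ and $\theta_k=-\omega+(k-\frac12)\Delta$. The quantizer
$$
\psi(w)=-\omega+\Delta\sum_{k=1}^L\Theta(w-\theta_k)
$$
acts on vectors coordinatewise. The prediction is $\hat y(\boldsymbol x;\boldsymbol w)=d^{-1/2}\psi(\boldsymbol w)^\top\psi(\boldsymbol x)$.

Throughout, $Z\sim\mathcal N(0,1)$ is independent of $A$. Set $\kappa_\psi=\mathbb E[Z\psi(Z)]$ and $\sigma_\psi^2=\mathbb E\psi(Z)^2$. By symmetry, $\mathbb E\psi(Z)=0$. Since $\psi$ is not linear, the Cauchy–Schwarz inequality gives $\kappa_\psi^2<\sigma_\psi^2$.

### D. Straight-Through Estimator.

For $\eta>0$ and $\lambda\ge0$, the update is
$$
\boldsymbol w^{t+1}=\boldsymbol w^t-\eta\Big[\frac{\hat y(\boldsymbol x^t;\boldsymbol w^t)-y^t}{\sqrt d}\,\psi(\boldsymbol x^t)+\frac\lambda d\,\psi(\boldsymbol w^t)\Big].\tag{1}
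$$
The macroscopic state and the empirical average of a function $\zeta(a,w)$ are
$$
\Psi^t=(m^t,q^t)=\frac1d\big(\boldsymbol w^{*\top}\boldsymbol w^t,\ \|\boldsymbol w^t\|^2\big),\qquad
\mu_t\zeta=\frac1d\sum_{i=1}^d\zeta(w_i^*,w_i^t).
$$

## IV. MACROSCOPIC DYNAMICS

We keep the first two parts of [1, Assumption IV.2].

**Assumption IV.1.** The pairs $(\boldsymbol x^t,\xi^t)$ are i.i.d. and independent of $(\boldsymbol w^*,\boldsymbol w^0)$. For a fixed $\bar\Psi=(\bar m,\bar q)$, we have $\mathbb E\|\Psi^0-\bar\Psi\|\le Cd^{-1/2}$.

### A. The Vector Field.

Define
$$
\begin{aligned}
b(a,w)&=\eta\big(\kappa_\psi a-(\sigma_\psi^2+\lambda)\psi(w)\big),\\
\ell(a,w)&=\sigma_\psi^2\psi(w)^2-2\kappa_\psi a\psi(w)+a^2+\sigma^2,\\
f(a,w)&=\big(a\,b(a,w),\ \ 2w\,b(a,w)+\eta^2\sigma_\psi^2\,\ell(a,w)\big).
\end{aligned}
$$
For $Y=(m,q)$, let $V(Y)=q-m^2/\rho$, and let $D=\{V\ge0\}$. Letting $d\to\infty$ in $(m^0)^2\le\rho_dq^0$ shows that $\bar\Psi\in D$. For $Y\in D$, put
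$$
s=\sqrt{V(Y)},\qquad W=W_Y=\frac m\rho A+sZ,\qquad F(Y)=\mathbb Ef(A,W).
$$
Write $m_\psi=\mathbb E[A\psi(W)]$, $q_\psi=\mathbb E\psi(W)^2$ and $r_\psi=\mathbb E[W\psi(W)]$. Then $\dot\Psi=F(\Psi)$ reads
$$
\begin{aligned}
\dot m&=-\eta\big((\sigma_\psi^2+\lambda)m_\psi-\kappa_\psi\rho\big),\\
\dot q&=-2\eta\big((\sigma_\psi^2+\lambda)r_\psi-\kappa_\psi m\big)+\eta^2\sigma_\psi^2\big(\sigma_\psi^2q_\psi-2\kappa_\psi m_\psi+\rho+\sigma^2\big).
\end{aligned}\tag{2}
$$
Both $\psi$ and $\psi^2$ are linear combinations of $1$ and the steps $\Theta(\cdot-\theta_k)$. For $s>0$ and $z_k=(mA/\rho-\theta_k)/s$,
$$
\mathbb E[\Theta(W-\theta_k)\mid A]=\Phi(z_k),\qquad \mathbb E[Z\,\Theta(W-\theta_k)\mid A]=\phi(z_k).\tag{3}
$$
Substitution gives the formulas for $m_\psi,q_\psi,r_\psi$ in [1, Proposition V.2], so (2) is the ODE of [1]. A solution means a path in $D$ that satisfies (2) in integral form.

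### B. Isotropy.

Assumption V.1 of [1] asks that the part of $\boldsymbol w^t$ orthogonal to the teacher become isotropic Gaussian. In their proof it takes the form $w_i^t=(m^t/\rho)w_i^*+s^tg_i$, where $s^t=V(\Psi^t)^{1/2}$ and the $g_i$ are i.i.d. standard normal and independent of the teacher. We use this representation and leave its coefficients free. Section V covers the other readings of the assumption.

**Assumption IV.2.** For each $t\le dT$, we have $\boldsymbol w^t=\alpha_t\boldsymbol w^*+\beta_t\boldsymbol g^t$, where $\boldsymbol g^t\sim\mathcal N(\boldsymbol 0,I_d)$ is independent of $\boldsymbol w^*$, and $\alpha_t,\beta_t$ are arbitrary random scalars.

### C. Concentration to the ODE.

**Theorem IV.3.** Under Assumptions IV.1 and IV.2, the system (2) has a unique solution with $\Psi(0)=\bar\Psi$, and
$$
\mathbb E\max_{t\le dT}\|\Psi^t-\Psi(t/d)\|\le Cd^{-1/2}.
$$

Existence and uniqueness do not involve isotropy. Neither does the following bound, from which we deduce the theorem.

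**Proposition IV.4.** Let Assumption IV.1 hold. For any random points $Y^t\in D$, define the closure error
$$
\delta=\max_{t\le dT}\|Y^t-\Psi^t\|+\frac1d\sum_{t\le dT}\|\mu_tf-F(Y^t)\|.
$$
Then
$$
\mathbb E\max_{t\le dT}\|\Psi^t-\Psi(t/d)\|\le C\big(d^{-1/2}+\mathbb E\min\{\delta,1\}\big).
$$

The proofs are in Appendix II. We first show that $\Psi^t$ equals $\bar\Psi+d^{-1}\sum_{k<t}\mu_kf$ up to an error of order $d^{-1/2}$. We then show that any path solving (2) up to an error $\epsilon$ is within $C\epsilon$ of the solution. These two facts give Proposition IV.4. Isotropy is used only to make $\delta$ small.

## V. SCOPE OF THE ISOTROPY ASSUMPTION

The assumption in [1] is printed as a limit of laws on spaces of growing dimension, with no topology or rate. Besides Assumption IV.2, it has two natural readings.

### A. Closure as an Identity.

The concentration argument in [1] takes $\rho_d=\rho$ and replaces the empirical versions of $m_\psi,q_\psi,r_\psi$ by their Gaussian values. If this replacement is the hypothesis, exactly or up to a mean error $O(d^{-1/2})$, then the theorem is Proposition IV.4 with $Y^t=\Psi^t$. Lemmas II.1 and II.2 then suffice, and no uniform law of large numbers is needed.

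### B. Weak Convergence Without a Rate.

Extend $W_Y$ to $Y\notin D$ by setting $s=0$. One could ask only that, for every $\tau\in[0,T]$ and every bounded Lipschitz $\zeta$,
$$
\mu_t\zeta-\mathbb E_{A,Z}\,\zeta(A,W_{\Psi^t})\longrightarrow0\quad\text{in probability},\qquad t=\lfloor d\tau\rfloor.\tag{4}
$$
This reading adds no cases to the theorem.

**Proposition V.1.** Under Assumption IV.1, condition (4) cannot hold throughout $[0,T]$.

The reason is that the drift $b$ jumps downward at each threshold, which is incompatible with a density that stays smooth there. Appendix III gives the proof and checks that Assumption IV.2 implies (4).

Exact isotropy is therefore an idealization. Taken literally as $d\to\infty$, it is a vacuous hypothesis, both in [1] and in Theorem IV.3. Proposition IV.4 has no such defect: it bounds the error of the ODE for the actual dynamics by the error of the Gaussian closure.

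## VI. CONCLUSION

The concentration theorem of [1] follows from comparing the empirical and Gaussian averages of one function. Boundedness of the quantizer controls the noise. Input quantization keeps the prediction error positive, which drives the state away from the singularities of the vector field. We have not estimated the closure error of the actual dynamics. A good estimate would explain the close agreement with simulations reported in [1].

## APPENDIX I. USEFUL LEMMAS

Besides Doob's $L^2$ inequality and Grönwall's lemma, we use two standard facts.

**Lemma I.1.** Independent centered random variables $U_j$ satisfy $\mathbb E(\sum_jU_j)^4\le3\big(\sum_j(\mathbb EU_j^4)^{1/2}\big)^2$.

*Proof.* The left side equals $\sum_j\mathbb EU_j^4+3\sum_{i\ne j}\mathbb EU_i^2\,\mathbb EU_j^2$. ∎

**Lemma I.2** (Uniform law of large numbers). Let $X,X_1,\dots,X_d$ be i.i.d. in $\mathbb R^2$, and let $\mathbb E\varphi(X)^2<\infty$. Let $H$ range over the sets $\{(a,z):\alpha a+\beta z\ge\theta\}$ with $\alpha,\beta,\theta\in\mathbb R$. Then, for a universal constant $C$,
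$$
\mathbb E\sup_H\Big|\frac1d\sum_{i=1}^d(\varphi\mathbf 1_H)(X_i)-\mathbb E(\varphi\mathbf 1_H)(X)\Big|\le C\sqrt{\frac{\mathbb E\varphi(X)^2}{d}}.
$$

This is [11, Theorem 2.14.1] for the Vapnik–Chervonenkis class $\{\varphi\mathbf 1_H\}$ with envelope $|\varphi|$; see [11, Theorem 2.6.7 and Lemma 2.6.18].

## APPENDIX II. PROOF OF CONCENTRATION TO THE ODE

Since $\|f(a,w)\|\le C(1+a^2+w^2)$ and $\mathbb EW^2=q$, we have
$$
\|\mu_tf\|\le C(1+\rho_d+q^t),\qquad\|F(Y)\|\le C(1+\|Y\|).\tag{5}
$$

### A. Martingale Estimate

**Lemma II.1.** Under Assumption IV.1, the random variable
$$
R=\frac1d+|\rho_d-\rho|+\max_{t\le dT}\Big\|\Psi^t-\bar\Psi-\frac1d\sum_{k<t}\mu_kf\Big\|
$$
satisfies $\mathbb ER\le Cd^{-1/2}$. Moreover, $\max_{t\le dT}\|\Psi^t\|\le C(1+R)$.

*Proof.* Let $\mathbb E_t$ denote expectation given $\boldsymbol w^*$, $\boldsymbol w^0$ and the samples before step $t$. Write $\boldsymbol u=\boldsymbol w^{t+1}-\boldsymbol w^t$, so that
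$$
d(\Psi^{t+1}-\Psi^t)=\big(\boldsymbol w^{*\top}\boldsymbol u,\ \ 2\boldsymbol w^{t\top}\boldsymbol u+\|\boldsymbol u\|^2\big).
$$
The residual in (1) is
$$
e=d^{-1/2}\sum_j\big(\psi(w_j^t)\psi(x_j^t)-w_j^*x_j^t\big)-\xi^t,
$$
a sum of conditionally independent centered terms. This gives the exact identities
$$
\mathbb E_tu_i=b(w_i^*,w_i^t)/d,\qquad\mathbb E_te^2=\mu_t\ell.\tag{6}
$$
By Lemma I.1 and $|\psi|\le\omega$, for every fixed vector $\boldsymbol v$,
$$
\mathbb E_te^4\le C(1+\rho_d)^2,\qquad\mathbb E_t\big(\boldsymbol v^\top\psi(\boldsymbol x^t)\big)^4\le C\|\boldsymbol v\|^4.\tag{7}
$$

Put $N=1+\rho_d+q^0$, so that $\mathbb EN\le C$. The ridge term in (1) has norm at most $Cd^{-1/2}$. Hence
$$
\|\boldsymbol u\|^2=\eta^2e^2\,\frac{\|\psi(\boldsymbol x^t)\|^2}d+O\big((1+|e|)d^{-1/2}\big).
$$
The factor $\|\psi(\boldsymbol x^t)\|^2/d$ is bounded, with mean $\sigma_\psi^2$ and variance $O(1/d)$. Cauchy–Schwarz, (6) and (7) therefore give
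$$
\big|\mathbb E_t\|\boldsymbol u\|^2-\eta^2\sigma_\psi^2\mu_t\ell\big|\le\frac{CN}{\sqrt d},\qquad
\mathbb E_t\|\boldsymbol u\|^4\le CN^2,\qquad
\mathbb E_t(\boldsymbol v^\top\boldsymbol u)^2\le\frac{CN\|\boldsymbol v\|^2}d.
$$
Using (6) again, and taking $\boldsymbol v=\boldsymbol w^*$ and $\boldsymbol v=\boldsymbol w^t$, we obtain
$$
\Big\|\mathbb E_t\Psi^{t+1}-\Psi^t-\frac{\mu_tf}d\Big\|\le\frac{CN}{d^{3/2}},\qquad
\mathbb E_t\|\Psi^{t+1}-\Psi^t\|^2\le\frac{CN(N+q^t)}{d^2}.\tag{8}
$$

By (5) and the first bound, $\mathbb E_0q^{t+1}\le(1+C/d)\mathbb E_0q^t+CN/d$. Thus $\mathbb E_0q^t\le CN$ for $t\le dT$. By the second bound and Doob's inequality, the martingale $M^t=\sum_{k<t}(\Psi^{k+1}-\mathbb E_k\Psi^{k+1})$ satisfies $\mathbb E_0\max_t\|M^t\|^2\le CN^2/d$. Hence $\mathbb E\max_t\|M^t\|\le Cd^{-1/2}\,\mathbb EN$.

Adding the initial error and the at most $dT$ drift errors from (8) proves $\mathbb ER\le Cd^{-1/2}$. The last claim follows from the definition of $R$, (5) and the discrete Grönwall lemma. ∎

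### B. Stability of the ODE

Call a bounded measurable path $Y:[0,T]\to D$ an *$\epsilon$-solution* if
$$
\|Y(\tau)-X(\tau)\|\le\epsilon\ \text{ for all }\tau,\qquad\text{where }X(\tau)=\bar\Psi+\int_0^\tau F(Y(r))\,\mathrm dr.
$$

**Lemma II.2.** Any two $\epsilon$-solutions are within $C\epsilon$ of each other on $[0,T]$, with $C$ independent of $\epsilon$. The system (2) has exactly one solution starting at $\bar\Psi$.

*Proof.* By (5) and Grönwall's lemma, an $\epsilon$-solution is bounded by $C(1+\epsilon)$. We may therefore assume that $\epsilon$ is below a small constant, and work in a fixed bounded set.

*Step 1: paths leave the boundary.* Completing the square in $\psi(w)$ gives $\mathbb E\ell(A,W)\ge\rho(1-\kappa_\psi^2/\sigma_\psi^2)>0$. Since $\nabla V=(-2m/\rho,1)$, on $D$ we have
$$
\nabla V\cdot F=2s\,\mathbb E[Z\,b(A,W)]+\eta^2\sigma_\psi^2\,\mathbb E\ell(A,W)\ge2c-Cs\ge c-CV.\tag{9}
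$$
For an $\epsilon$-solution this yields $\frac{\mathrm d}{\mathrm d\tau}V(X)\ge c-C\epsilon-CV(X)$ almost everywhere. Put $h=V(\bar\Psi)+\tau$. For small $\epsilon$, integration gives $V(X(\tau))\ge ch$. Also $\|X(\tau)-\bar\Psi\|\le C\tau$. Consequently, for $\tau\ge\tau_0:=C\epsilon$, the point $Y(\tau)$ lies in
$$
Q_\tau=\{|m-\bar m|\le Ch,\ \ ch\le V\le Ch\}.
$$
This set does not depend on $\epsilon$, and it is a rectangle in the coordinates $(m,V)$.

*Step 2: the Lipschitz constant on $Q_\tau$ is integrable in $\tau$.* By (3), the components of $F$ are linear combinations of
$$
1,\quad m,\quad\mathbb E\Phi(z_k),\quad\mathbb E[A\Phi(z_k)],\quad m\,\mathbb E[A\Phi(z_k)],\quad s\,\mathbb E\phi(z_k).
$$
In the coordinates $(m,V)$ we have $\partial_mz_k=A/(\rho s)$ and $\partial_Vz_k=-z_k/(2V)$. Also $|z|\phi(z)\le\chi(z):=|z|/(1+z^2)$. So $F$ is $C^1$ on $\{V>0\}$, and on bounded sets
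$$
\|\partial_mF\|+\|\partial_VF\|\le\frac C{\sqrt V}+\frac CV\sum_k\mathbb E\big[(1+|A|)\chi(z_k)\big].
$$
The function $\chi$ is $1$-Lipschitz, and $\chi(rz)\le\max\{r,1/r\}\chi(z)$ for $r>0$. With $B_k=\bar mA/\rho-\theta_k$, it follows that $\chi(z_k)\le C\chi(B_k/\sqrt h)+C|A|\sqrt h$ on $Q_\tau$. The map $(m,q)\mapsto(m,V)$ is Lipschitz on bounded sets. Hence $F$ is Lipschitz on $Q_\tau$ with constant
$$
K(\tau)=\frac C{\sqrt h}+\frac Ch\sum_k\mathbb E\big[(1+|A|)\chi(B_k/\sqrt h)\big].
$$
For every real $B$, the substitution $z=|B|/\sqrt h$ gives
$$
\int_0^\infty\chi(B/\sqrt h)\,\frac{\mathrm dh}h\le2\int_0^\infty\frac{\mathrm dz}{1+z^2}=\pi,
$$
the left side being zero if $B=0$. Therefore $\int_0^TK\le C$.

*Step 3: comparison.* Let $Y,Y'$ be $\epsilon$-solutions. Using boundedness of $F$ before $\tau_0$ and Step 2 afterwards,
$$
\|Y(\tau)-Y'(\tau)\|\le2\epsilon+C\tau_0+\int_0^\tau K(r)\|Y(r)-Y'(r)\|\,\mathrm dr.
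$$
Grönwall's lemma gives the first claim, and hence uniqueness.

For existence, start the ODE at $\bar\Psi+(0,\epsilon)$ with $\epsilon>0$. By (5) and (9), the local solution stays in a compact subset of $\{V>0\}$, so it extends to $[0,T]$. It is an $\epsilon$-solution and satisfies $V\ge c\tau$. By the first claim, these paths converge uniformly as $\epsilon\to0$. Since $F$ is continuous on $\{V>0\}$, dominated convergence shows that the limit solves (2). ∎

### C. Proof of Proposition IV.4

We claim that, on every sample path,
$$
\max_{t\le dT}\|\Psi^t-\Psi(t/d)\|\le C\big(R+\min\{\delta,1\}\big).
$$
If $R>1$ or $\delta>1$, this follows from $\max_t\|\Psi^t\|\le C(1+R)$. Otherwise the points $Y^t$ are bounded by a constant, and $\tau\mapsto Y^{\lfloor d\tau\rfloor}$ is an $(R+\delta+C/d)$-solution. The claim then follows from Lemma II.2. Taking expectations and using Lemma II.1 finishes the proof. ∎

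### D. Proof of Theorem IV.3

By Lemma II.2 and Proposition IV.4, it suffices to choose $Y^t$ with $\mathbb E\min\{\delta,1\}\le Cd^{-1/2}$. We may assume $d\ge2$.

We first arrange that the Gram matrix of $(\boldsymbol w^*,\boldsymbol g^t)$ does not depend on $t$. Take one standard Gaussian vector $\boldsymbol g$ independent of everything else, and replace each $\boldsymbol g^t$ by
$$
\boldsymbol g_\parallel+\|\boldsymbol g_\perp\|\,\boldsymbol g_\perp^t/\|\boldsymbol g_\perp^t\|,
$$
where $\parallel$ and $\perp$ refer to the span of $\boldsymbol w^*$. Given $\boldsymbol w^*$, the new vector is again standard Gaussian, and together with $\boldsymbol w^*$ it spans the same subspace. So Assumption IV.2 still holds, with new coefficients $\alpha_t,\beta_t$.

Set
$$
Y^t=(\rho\alpha_t,\ \rho\alpha_t^2+\beta_t^2)\in D,\qquad
\gamma=|\rho_d-\rho|+\frac{|\boldsymbol w^{*\top}\boldsymbol g|}d+\Big|\frac{\|\boldsymbol g\|^2}d-1\Big|.
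$$
Then $\mathbb E\gamma\le Cd^{-1/2}$, and expanding $\Psi^t$ gives $\|\Psi^t-Y^t\|\le C\gamma(1+\|Y^t\|)$. Let $G=\{R\le1,\ \gamma\le c\}$ with $c$ small. Markov's inequality gives $\mathbb P(G^{\mathsf c})\le Cd^{-1/2}$. On $G$, all $\Psi^t$ are bounded by a constant, and hence so are all $Y^t$, $\alpha_t$ and $\beta_t$.

Now consider the function $(a,z)\mapsto f(a,\alpha_ta+\beta_tz)$. Its average over the i.i.d. points $(w_i^*,g_i^t)$ is $\mu_tf$. Its mean under the law of $(A,Z)$ is $F(Y^t)$. On $G$, it is a linear combination, with bounded coefficients, of boundedly many functions $\varphi\mathbf 1_H$. Here $\varphi\in\{1,a,z,a^2,az\}$ and $H$ is as in Lemma I.2.

Let $\Gamma_t$ be the sum of the five corresponding suprema in that lemma, so that $\mathbb E\Gamma_t\le Cd^{-1/2}$. On $G$ we have $\|\mu_tf-F(Y^t)\|\le C\Gamma_t$. Therefore
$$
\mathbb E\min\{\delta,1\}\le\mathbb P(G^{\mathsf c})+C\,\mathbb E\gamma+\frac Cd\sum_{t\le dT}\mathbb E\Gamma_t\le Cd^{-1/2}.\qquad∎
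$$

## APPENDIX III. PROOF OF PROPOSITION V.1

This appendix is not used in the proof of Theorem IV.3.

*The state stays away from the boundary.* On $\{R\le1\}$ we have
$$
\mu_t\big[(w-m^ta/\rho)^2\big]=V(\Psi^t)+O(R),\qquad\mu_t\ell\ge\rho(1-\kappa_\psi^2/\sigma_\psi^2)-R.
$$
The computation (9), with $\mu_t$ in place of the Gaussian law, gives $\nabla V(\Psi^t)\cdot\mu_tf\ge c-CV(\Psi^t)-CR$. Integrating as in Step 1 of Lemma II.2 gives $V(\Psi^t)\ge ct/d-CR$. So, with probability tending to one, all $\Psi^{\lfloor d\tau\rfloor}$ with $\tau\in[T/2,T]$ lie in a fixed compact set $\mathcal K\subset\{V>0\}$.

*Mass balance at a threshold.* Fix a smooth function $\zeta_0$ that is supported in $(-1,1)$ and equals $1$ near $0$. For $0<r<\Delta$, let $\zeta(w)=\zeta_0((w-\theta_1)/r)$. Expand $\zeta(w_i^t+u_i)$ to second order, using $|u_i|\le C(1+|e|)d^{-1/2}$ for the remainder. Treat $\sum_i\zeta''(w_i^t)u_i^2$ as we treated $\|\boldsymbol u\|^2$ in Lemma II.1. By (6) and (7),
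$$
d\,\mathbb E_t[\mu_{t+1}\zeta-\mu_t\zeta]=J_t+O_r\big((1+\rho_d)^{3/2}d^{-1/2}\big),
$$
where $J_t=\mu_t(b\zeta')+\frac12\eta^2\sigma_\psi^2(\mu_t\ell)(\mu_t\zeta'')$. Summing over $t$, for fixed $r$ and $d\to\infty$, gives
$$
\mathbb E\mu_{\lfloor dT\rfloor}\zeta-\mathbb E\mu_{\lfloor dT/2\rfloor}\zeta=\int_{T/2}^T\mathbb EJ_{\lfloor d\tau\rfloor}\,\mathrm d\tau+o(1).\tag{10}
$$

*The Gaussian law violates the balance.* Let $p_Y(w\mid A)$ be the conditional density of $W_Y$. This density and its first two derivatives in $w$ are bounded uniformly over $w$, $A$ and $Y\in\mathcal K$. Integration by parts gives, uniformly on $\mathcal K$,
$$
\mathbb E\zeta(W_Y)=O(r),\qquad\mathbb E\zeta''(W_Y)=O(r),
$$
$$
\mathbb E[b(A,W_Y)\zeta'(W_Y)]=\eta(\sigma_\psi^2+\lambda)\Delta\,\mathbb Ep_Y(\theta_1\mid A)+O(r)\ge c-Cr.
$$
The main term comes from the jump of $b$ at $\theta_1$. It is bounded below because it is positive and continuous on $\mathcal K$.

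Suppose that (4) holds. It applies to $\zeta$, $\zeta''$ and $\psi\zeta'$; the last is Lipschitz because $\zeta'$ vanishes near every threshold. It extends to $a\zeta'(w)$ by truncating $a$, since $\mathbb E\rho_d=\rho$. Moreover, $\mathbb E\mu_t\ell\le C$, and $J_t=O_r(1+\rho_d)$ is bounded in $L^2$. We may thus let $d\to\infty$ in (10), obtaining $Cr\ge cT/2-Cr$ with $c,C$ independent of $r$. This is false for small $r$. ∎

Finally, we check that Assumption IV.2 implies (4). The empirical law of the points $(w_i^*,g_i^t)$ converges in probability to the law of $(A,Z)$ in the bounded Lipschitz metric. On the event $G$ of Appendix II-D, the coefficients $\alpha_t,\beta_t$ are bounded and $\|Y^t-\Psi^t\|\le C\gamma$. Since $Y\mapsto\mathbb E\zeta(A,W_Y)$ is uniformly continuous on bounded sets, (4) follows.
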